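\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb R}

\title[Limits of the downshift oracle]{Limits of the downshift oracle in non-smooth trust-regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that Noll's bundle trust-region method with downshifted tangents can converge to non-critical points of a coercive polynomial of degree six, from an open set of starting points. The method is run with an uncapped radius, polyhedral working models and no recycling of cuts. For unconstrained programs degree six is minimal. For coercive lower $C^1$ objectives in dimension at least two, we determine exactly how fast subgradients may grow if all accumulation points, or at least one, are to be critical. A cap on the radius prevents these failures, but a loss of efficiency remains. On uniformly lower $C^{1,\alpha}$ functions, $0<\alpha<1$, the worst-case number of serious steps is of exact order $\epsilon^{-2/\alpha}$. This order is attained by smooth functions of one variable, where classical trust-regions need only $O(\epsilon^{-(1+\alpha)/\alpha})$ steps.
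\end{abstract}

\maketitle

\section{Introduction}
Let $f:\R^n\to\R$ be locally Lipschitz and $C\subset\R^n$ closed and convex. Bundle trust-region methods for the program
\begin{equation}\label{program}
\min_{x\in C}f(x)
\end{equation}
look for a critical point, $0\in\partial f(x)+N_C(x)$, by collecting cutting planes at rejected trial steps. A tangent to a non-convex $f$ may pass above the graph at the current iterate. The traditional remedy is to shift it down \cite{mifflin,kiwiel}. This oracle is analyzed for the proximal bundle method in \cite{cutting,dao}, while the trust-region method of \cite{ANR} uses tangents to a convex model of $f$ instead.

Noll \cite{noll} brings downshifted tangents into the trust-region framework. Sections 3.3 and 5.3 of that paper together assert that all accumulation points of the serious iterates are critical if $f$ is lower $C^1$ and the initial level set is bounded. We ask how far this statement holds, and how good a quantitative version of it can be. Both answers come from one phenomenon: a downshifted tangent need not be a minorant of $f$, and it can block a descent direction along which $f$ is perfectly well behaved.

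The assertion turns out to need a further hypothesis. Our examples use what we call the \emph{plain version} of the algorithm in \cite{noll}. It has no constraints and no second-order term, takes exact solutions of the tangent programs as trial steps, keeps all cuts during an inner loop, and discards them after a serious step. We prove that every bounded sequence satisfying an Armijo condition for a smooth function is a run of the plain version, if the initial radius is large and the function is suitably altered far from the sequence (Theorem \ref{any}).

This leads to two sharp thresholds (Theorem \ref{threshold}). Let $n\ge2$, and consider coercive lower $C^1$ functions whose subgradients at $z$ are $O(|z|^2H(|z|))$, with $H$ non-decreasing. All accumulation points are guaranteed to be critical if and only if $H$ is bounded. At least one is guaranteed to be critical if and only if $\sum_j1/H(2^j)=\infty$. Failure does not need an exotic objective. For a sum of squares of cubic polynomials in three variables, and a maximum norm as trust-region norm, it occurs for an open set of starting points and all large initial radii, provided the threshold $\Gamma$ for doubling the radius is below one. For unconstrained polynomial programs of degree at most four it cannot occur (Proposition \ref{quartic} and Theorem \ref{sextic}).

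A cap on the radius restores the conclusion of \cite{noll}, but blocking still has a price. For uniformly lower $C^{1,\alpha}$ functions, $0<\alpha<1$, we show that an $\epsilon$-critical point is reached within $O(\epsilon^{-2/\alpha})$ serious steps. The plain version, capped or not, can need that many on a univariate function with H\"older derivative (Theorem \ref{complexity}). On such functions the classical trust-region method needs $O(\epsilon^{-(1+\alpha)/\alpha})$ steps. So the cuts can make the method polynomially slower than it would be without them.

The closest earlier counterexamples have other causes. Those in \cite{ANR,christof} use non-smooth functions and models which are not strict. The one in \cite[Section 5.2]{noll} relies on deleting cuts in the inner loop, and Yuan's \cite{yuan} on an acceptance threshold equal to zero. In our examples the objective is smooth, no cut is deleted in the inner loop, and the threshold is positive. Complexity bounds are known for bundle methods which convexify a weakly convex objective \cite{LMZ,LZ}, for convex H\"older-smooth objectives \cite{LZ2}, and for regularization methods with H\"older gradients \cite{CGT17}. We know of no earlier tight bound for the downshift oracle in trust-regions. The device of prescribing the iterates first and interpolating afterwards is borrowed from smooth optimization, see \cite{yuan,CGT10}.

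Section \ref{sect_algo} recalls the oracle and the algorithm. Section \ref{sect_conv} proves the positive results against which the examples are measured. Section \ref{sect_any} shows how to prescribe the iterates and derives the growth thresholds. Polynomials are treated in section \ref{sect_poly}, and complexity in section \ref{sect_compl}.

\section{The trust-region method with downshift}\label{sect_algo}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the trust-region norm, $B(x,R)$ for the closed balls of $\|\cdot\|$, and $\partial f$ for the Clarke subdifferential. The letter $K$ stands for positive constants which may change from line to line.

\subsection{Downshifted tangents}
For $g\in\partial f(z)$ let $t_{z,g}(y)=f(z)+g^\T(y-z)$. Fix $c>0$. The \emph{downshifted tangent}, or \emph{cut}, drawn at $z$ for the serious iterate $x$ is
\begin{equation}\label{cut}
m(y)=f(x)-e+g^\T(y-x),\qquad e=\max\{f(x)-t_{z,g}(x),\;c\|z-x\|^2\}.
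\end{equation}
We call $g$ its \emph{slope} and $e$ its \emph{depth}. Equivalently $m=t_{z,g}-s$, with the \emph{downshift}
\[
s=\big[t_{z,g}(x)-f(x)+c\|z-x\|^2\big]_+ .
\]
A cut with $z=x$ is an \emph{exactness plane}. The function $f$ is \emph{lower $C^1$} if for all $\bar x$ and $\epsilon>0$ there is $\delta>0$ such that $t_{z,g}(x)\le f(x)+\epsilon\|z-x\|$ for all $x,z\in B(\bar x,\delta)$ and $g\in\partial f(z)$, see \cite{spingarn}. Every $C^1$ function has this property.

\subsection{Algorithm}
The following is \cite[Algorithm 1]{noll} with the oracle (\ref{cut}). Its parameters are $0<\gamma<\widetilde\gamma<1$, $\gamma<\Gamma\le1$, $0<\theta\le1\le\Theta$ and $q>0$. It starts from $x^1\in C$ and $R_1^\sharp>0$, and stops if $x^j$ is critical. Otherwise it picks $Q_j\succeq0$ with $d^\T Q_jd\le q\|d\|^2$ for all $d$, and runs this inner loop at $x=x^j$.

\begin{enumerate}
\item Put $k=1$ and $R_1=R_j^\sharp$. The working model $\phi_1$ is the maximum of an exactness plane and, optionally, of recycled cuts. These are tangents at earlier points, downshifted for $x$.
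\item Solve the \emph{tangent program}: let $y^k$ minimize $\Phi_k=\phi_k+\frac12(\cdot-x)^\T Q_j(\cdot-x)$ over $C\cap B(x,R_k)$. Put $\Delta_k=f(x)-\Phi_k(y^k)$. Choose a trial point $z^k\in C$ with $\|z^k-x\|\le\Theta\|y^k-x\|$ and $f(x)-\Phi_k(z^k)\ge\theta\Delta_k$.
\item Compute
\[
\rho_k=\frac{f(x)-f(z^k)}{f(x)-\Phi_k(z^k)}.
\]
If $\rho_k\ge\gamma$, end the loop with the \emph{serious step} $x^{j+1}=z^k$. Put $R_{j+1}^\sharp=2R_k$ if $\rho_k\ge\Gamma$, and $R_{j+1}^\sharp=R_k$ if not.
\item Otherwise $z^k$ is a \emph{null step}. Let $\phi_{k+1}$ be the maximum of an exactness plane, a cut drawn at $z^k$, the aggregate plane, and any selection of the planes of $\phi_k$. Compute
\[
\widetilde\rho_k=\frac{f(x)-\phi_{k+1}(z^k)}{f(x)-\Phi_k(z^k)}.
\]
Put $R_{k+1}=R_k/2$ if $\widetilde\rho_k\ge\widetilde\gamma$, and $R_{k+1}=R_k$ if not. Increase $k$ and return to (2).
\end{enumerate}

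All we need to know about the aggregate plane is that it minorizes $\phi_k$ on $C$. Hence on $C$ every working model lies below the maximum of the cuts used so far in the loop. If $s_k$ is the downshift at a null step $z^k$, then $\phi_{k+1}(z^k)\ge f(z^k)-s_k$, and so
\begin{equation}\label{secondary}
\widetilde\rho_k<\gamma+\frac{s_k}{\theta\Delta_k}.
\end{equation}

A run is \emph{infinite} if it has infinitely many serious steps. By a \emph{cap} we mean that $R_{j+1}^\sharp$ is replaced by $\min\{R_{j+1}^\sharp,R_{\max}\}$ for a fixed $R_{\max}\ge R_1^\sharp$. There is no cap in \cite{noll}. Our positive results hold with or without one, and our examples have none unless we say so.

\begin{definition}
In the \emph{plain version} of the algorithm $C=\R^n$, $Q_j=0$ and $z^k=y^k$. All planes are kept during an inner loop, and none is recycled. If a tangent program has several solutions, one is selected by an arbitrary fixed rule depending only on that program.
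\end{definition}

\begin{example}\label{wall}
Here is the blocking mechanism for $n=1$. Let $f$ have slope $-1$ near $x$. Suppose the tangent at the trial point $x+R$ has slope $g>cR$ and passes above $(x,f(x))$. The cut is $f(x)-cR^2+g(\cdot-x)$. It exceeds $f(x)$ at $x+R$, so the radius is kept, and the next trial point is $x+cR^2/(1+g)$. For large $g$ this step is tiny. It is then accepted with $\rho=1$, and the radius is doubled.
\end{example}

\section{Convergence}\label{sect_conv}
Example \ref{wall} suggests that progress is governed by the ratio of depth to slope. We say that $w\in(0,1]$ is a \emph{clearance} for an inner loop if all cuts used in this loop satisfy
\[
w|g|\le1+e .
\]
Throughout this section $f$ is lower $C^1$ and $\{x\in C:f(x)\le f(x^1)\}$ is bounded.

\subsection{The inner loop}
\begin{lemma}\label{basic}
Let $x^*\in C$ be non-critical. There exist $\delta,\kappa>0$ such that $C\cap B(x^*,\delta)$ contains no critical point, and every inner loop at a point $x$ of this set with clearance $w$ has the following properties: $\Delta_k\ge\kappa\min\{R_k,w\}$ for all $k$, and the radius is not reduced when $R_k\le\kappa w$.
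\end{lemma}

\begin{proof}
1) As $x^*$ is not critical, it does not minimize the convex function $\max\{g^\T(\cdot-x^*):g\in\partial f(x^*)\}$ over $C$. So this function is negative at some $\hat x\in C$, which may be taken as close to $x^*$ as we like. By upper semi-continuity of $\partial f$ there are $\delta_0,\eta\in(0,1]$ such that
\[
|\hat x-x|\le1,\qquad\|\hat x-x\|\le1,\qquad g^\T(\hat x-x)\le-\eta
\]
for all $x\in B(x^*,\delta_0)$, $z\in B(x^*,2\delta_0)$ and $g\in\partial f(z)$. In particular no point of $C\cap B(x^*,\delta_0)$ is critical.

2) Put $\kappa_0=c\delta_0^2/(2+c\delta_0^2)$, $\sigma=\min\{R_k,\kappa_0w,\eta/q\}$ and $y=x+\sigma(\hat x-x)$. Then $y\in C\cap B(x,R_k)$. We claim that every cut satisfies $m(y)\le f(x)-\eta\sigma$. If $\|z-x\|\le\delta_0$, this follows from 1). Otherwise $e\ge c\delta_0^2$, so $\sigma(|g|+\eta)\le\kappa_0(2+e)\le e$, and the claim follows from (\ref{cut}). Thus $\Phi_k(y)\le f(x)-\eta\sigma/2$. This gives $\Delta_k\ge\kappa_1\min\{R_k,w\}$, with $\kappa_1>0$ independent of $x$, $k$ and $w$.

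3) Since $f$ is lower $C^1$, there is $\delta\in(0,\delta_0]$ such that the downshift is at most $\theta\kappa_1(\widetilde\gamma-\gamma)\Theta^{-1}\|z-x\|$ whenever $x\in B(x^*,\delta)$ and $\|z-x\|\le\delta$. At a null step with $R_k\le w\delta/\Theta$ we therefore have $s_k\le\theta\kappa_1(\widetilde\gamma-\gamma)R_k$ and $\Delta_k\ge\kappa_1R_k$. By (\ref{secondary}), $\widetilde\rho_k<\widetilde\gamma$. Take $\kappa=\min\{\kappa_1,\delta/\Theta\}$.
\end{proof}

\begin{remark}
If all planes are kept, an inner loop at a non-critical $x$ is finite. Indeed, its trial points are bounded, so it has a clearance. If it were infinite, then by Lemma \ref{basic} the radius would be eventually constant and $\inf_k\Delta_k>0$. From $\widetilde\rho_k<\widetilde\gamma$ we would get $\phi_{k+1}(z^k)-\phi_k(z^k)\ge(1-\widetilde\gamma)\theta\Delta_k$ for large $k$. But the $\phi_k$ are increasing, bounded and equi-Lipschitz on $C\cap B(x,\Theta R_1)$, so they converge uniformly there.
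\end{remark}

\subsection{The outer loop}
\begin{proposition}\label{outer}
Consider an infinite run whose inner loops have clearances $w_1\ge w_2\ge\cdots$. If $\sum_jw_j=\infty$, some accumulation point of the $x^j$ is critical. If $\inf_jw_j>0$, every accumulation point is critical.
\end{proposition}

\begin{proof}
1) Let $r_j$ be the radius at acceptance in the $j$th loop. Where Lemma \ref{basic} applies, it gives
\begin{equation}\label{gain}
f(x^j)-f(x^{j+1})\ge\gamma\theta\kappa\min\{r_j,w_j\},\qquad r_j\ge\min\{r_{j-1},\kappa w_j/2\}.
\end{equation}
Suppose no accumulation point is critical. The set of accumulation points is compact, so (\ref{gain}) holds with one $\kappa$ for all $j$ beyond some $j_0$. By induction $r_j\ge\min\{r_{j_0},\kappa w_j/2\}$. Hence $w_j\le K(f(x^j)-f(x^{j+1}))$ for $j>j_0$, and $\sum_jw_j<\infty$.

2) The second claim follows by a standard argument \cite[Section 6.4]{CGT}. Let $w=\inf_jw_j>0$, let $x^*$ be a non-critical accumulation point, and take $\delta,\kappa$ from Lemma \ref{basic}. By 1) the iterates leave $B(x^*,\delta)$ infinitely often. So there are infinitely many disjoint index intervals $[j,l)$ with $x^j\in B(x^*,\delta/2)$, where $x^l$ is the first later iterate outside $B(x^*,\delta)$. On each of them $\sum_{i=j}^{l-1}r_i\ge\delta/(2\Theta)$. By (\ref{gain}), $f(x^j)-f(x^l)\ge\gamma\theta\kappa\min\{\delta/(2\Theta),w\}$. This contradicts the boundedness of the decreasing sequence $f(x^j)$.
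\end{proof}

The conclusion of \cite{noll} is thus valid whenever the trial points stay bounded.

\begin{corollary}\label{cap}
Suppose the radius is capped, or $C$ is bounded, or $Q_j\succeq\mu I$ for a fixed $\mu>0$. Then all accumulation points of an infinite run are critical.
\end{corollary}

\begin{proof}
In the last case an exactness plane with slope $g$ gives $\mu|y^k-x^j|\le2|g|$. So in all three cases the trial points are bounded, hence so are the slopes, and there is a constant clearance.
\end{proof}

\begin{remark}
The proof in \cite{noll} uses the inequality $\phi_k\le\phi$, where $\phi$ is the envelope of the cuts drawn within a fixed distance $M$ of $x$. Axiom $(\mathcal O_4)$ of that paper requires a point $z'\in B(x,M)$. For downshifted tangents it is verified by taking $z'=z$, which presupposes $\|z-x\|\le M$. The algorithm does not enforce this, since the radius may double after an arbitrarily short step. The issue does not arise in \cite{ANR}, where all cuts lie below one convex model.
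\end{remark}

\section{Prescribing the serious iterates}\label{sect_any}
Let $H:[0,\infty)\to[1,\infty)$ be non-decreasing. We denote by $\mathcal F_H$ the class of coercive lower $C^1$ functions $f$ on $\R^n$ for which there is a constant $K$ with
\[
|g|\le K(1+|z|^2)H(|z|)\qquad\text{for all }z\in\R^n,\ g\in\partial f(z).
\]
We fix a $C^\infty$ function $\chi:\R^n\to[0,1]$ with $\chi(y)=1$ for $|y|\le1$ and $\chi(y)=0$ for $|y|\ge2$.

\subsection{Every bounded Armijo sequence is a run}
\begin{theorem}\label{any}
Fix the norm and the parameters. Let $f_0\in C^\infty(\R^n)$, and let $x^j$ be a bounded sequence such that for all $j$
\begin{equation}\label{armijo}
D_j:=\nabla f_0(x^j)^\T(x^j-x^{j+1})>0,\qquad f_0(x^j)-f_0(x^{j+1})\ge\Gamma D_j .
\end{equation}
For every sufficiently large $R_1^\sharp$ there is a coercive $f\in C^\infty(\R^n)$, equal to $f_0$ near the closure of the sequence, on which the plain version generates the serious iterates $x^j$. If the lengths $\ell_j=D_j/|\nabla f_0(x^j)|$ satisfy $\inf_j\ell_jH(2^j)>0$, then $f$ can be chosen in $\mathcal F_H$.
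\end{theorem}

\begin{proof}
The last condition holds for some $H$, so we assume it. Fix $r_0\ge2$ with $\sup_j|x^j|<r_0/2$. We shall arrange that the radius throughout the $j$th loop is $R=2^{j-1}R_1^\sharp$. Take $R_1^\sharp>\sup_{i,j}\|x^i-x^j\|$ so large that for all $j$
\begin{equation}\label{large}
cR^2\ge2D_j,\qquad\text{and}\qquad|z|\ge2^{j+2}r_0\ \text{ whenever }\|z-x^j\|=R .
\end{equation}

1) We first design the cuts of the $j$th loop. Write $x=x^j$, $x^+=x^{j+1}$, $d=x^+-x$, $g=\nabla f_0(x)$ and $D=D_j$. Let $b_1,\dots,b_n$ be the vertices of a regular simplex in $d^\perp$ with center $0$ and inradius $1$, where $b_1=0$ if $n=1$. Then $|b_i|=n-1$, and $\max_ib_i^\T u\ge|u|$ for $u\in d^\perp$. Put $a_i=-g+|g|b_i$. These vectors are affinely independent and satisfy $a_i^\T d=D$, so they are linearly independent. Their mean is $-g$. With $\Lambda=cR^2/D-1\ge1$ define
\[
m_0(y)=f_0(x)+g^\T(y-x),\qquad m_i(y)=f_0(x)-cR^2+\Lambda a_i^\T(y-x),
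\]
and let $P=\max\{m_0,\dots,m_n\}$. Then
\begin{equation}\label{cone}
P(x^++u)=f_0(x)-D+\max\{g^\T u,\ \Lambda a_1^\T u,\dots,\Lambda a_n^\T u\}.
\end{equation}

Suppose $P(x^++u)\le f_0(x)$. Then $g^\T u\le D$ and $a_i^\T u\le D$ for all $i$. Averaging gives $|g^\T u|\le D$, and adding gives $|g|b_i^\T u\le2D$. Write $u=\sigma d+u'$ with $u'\perp d$. Then $|u'|\le2D/|g|\le2|d|$ and $|\sigma|D=|g^\T u'-g^\T u|\le3D$. Hence $|u|\le5|d|<5r_0$.

By (\ref{large}) it follows that $P>f_0(x)$ on the boundary of $B(x,R)$. Since the maximum in (\ref{cone}) is positively homogeneous, it also follows that $x^+$ is the unique minimizer of $P$.

2) Next we simulate the loop. Suppose $\phi_k$ is the maximum of $m_0$ and a proper subset of $m_1,\dots,m_n$. The slopes of these planes are linearly independent, so $\phi_k$ has no local minimum and $\|y^k-x\|=R$. Therefore
\[
\phi_k(y^k)\le P(x^+)<f_0(x)<P(y^k).
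\]
Choose $i$ with $m_i(y^k)=P(y^k)$. This plane is not yet in the model. At $z=y^k$ we impose on $f$ the conditions
\begin{equation}\label{data}
\nabla f(z)=p_z:=\Lambda a_i,\qquad f(z)\ge m_i(z).
\end{equation}
Under (\ref{data}) the tangent at $z$ is parallel to $m_i$ and not below it. So the depth in (\ref{cut}) is $cR^2$, and the cut is exactly $m_i$. Moreover $\rho_k<0$ and $\widetilde\rho_k<0$, so this is a null step which leaves the radius unchanged.

After $n$ such steps the model is $P$ and the trial point is $x^+$. By (\ref{armijo}) it is accepted, and the radius is doubled.

3) It remains to satisfy (\ref{data}) at all null steps. Those of one loop are distinct, because later models exceed $f_0(x)$ at earlier null steps. Those of different loops lie on disjoint spheres, which tend to infinity. In the $j$th loop
\[
|p_z|\le ncR^2/\ell_j\le K4^jH(2^j),\qquad m_i(z)\le A8^jH(2^j),
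\]
with $K$ and $A>0$ independent of $j$. Put
\[
\Psi(y)=A\sum_{j\ge1}8^jH(2^j)\Big(1-\chi\Big(\frac{y}{2^jr_0}\Big)\Big).
\]
The sum is locally finite. The function $\Psi$ is coercive, vanishes for $|y|\le2r_0$, and satisfies $|\nabla\Psi(y)|\le K|y|^2H(|y|/2)$. By (\ref{large}), $\Psi(z)\ge m_i(z)$ at each null step. Now let
\[
f(y)=\chi(2y/r_0)f_0(y)+\Psi(y)+\sum_z(p_z-\nabla\Psi(z))^\T(y-z)\,\chi\Big(\frac{y-z}{\epsilon_z}\Big).
\]
Here $z$ runs over the null steps. The $\epsilon_z\in(0,\frac12]$ are chosen so small that the terms of this sum have disjoint supports and absolute value at most $1$. Then $f$ is smooth and coercive, equals $f_0$ for $|y|\le r_0/2$, and satisfies (\ref{data}). The term belonging to $z$ has gradient at most $K|z|^2H(|z|/2)$, independently of $\epsilon_z$, and $|y|\ge|z|/2$ on its support. Hence $f\in\mathcal F_H$.
\end{proof}

\subsection{The growth thresholds}
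\begin{theorem}\label{threshold}
Let $n\ge2$, and fix the norm and the parameters of the uncapped algorithm.
\begin{itemize}
\item[(i)] Every infinite run on every $f\in\mathcal F_H$ has only critical accumulation points if and only if $H$ is bounded.
\item[(ii)] Every infinite run on every $f\in\mathcal F_H$ has at least one critical accumulation point if and only if $\sum_j1/H(2^j)=\infty$.
\end{itemize}
When a condition fails, there is a counterexample with $f\in C^\infty$ and the plain version. In case {\rm(ii)} its iterates converge to a non-critical point.
\end{theorem}

\begin{proof}
1) Let $f\in\mathcal F_H$. The serious iterates are bounded, and the radius at most doubles from one loop to the next. So there is $j_0$ such that all cuts used in the $j$th loop are drawn at points with $|z|\le2^{j+j_0}$. From $e\ge c\|z-x^j\|^2$ we get $1+|z|^2\le K(1+e)$. Hence $w_j=1/(KH(2^{j+j_0}))$ is a clearance for a suitable $K$. Both conditions are therefore sufficient by Proposition \ref{outer}.

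2) Let $\mathbf e_1,\mathbf e_2$ be the first two unit vectors. If $\sum_j1/H(2^j)<\infty$, apply Theorem \ref{any} to $f_0(x)=-x_1$ and $x^j=\sum_{i<j}\mathbf e_1/H(2^i)$. Here $\ell_j=1/H(2^j)$, and the limit has gradient $-\mathbf e_1$.

3) Let $H$ be unbounded. We let the iterates wait on nearly flat plateaus until $H(2^j)$ is large enough for another visit near the origin. For $i\ge1$ put $\eta_i=2^{-(i+3)^2}$ and $p_i=(3+2^{-i})\mathbf e_1$, and let
\[
f_1(x)=\chi(x)x_2+\sum_{i\ge1}\eta_i\,\chi\big(2^{i+3}(x-p_i)\big).
\]
The terms have disjoint supports, and the series converges in every $C^k$ norm. On $U_i=\{x:|x-p_i|<2^{-i-3}\}$ we have $f_1=\eta_i$.

The sequence $x^j$ consists of consecutive rounds. Round $i$ starts with the point $2\eta_i\mathbf e_2$. It continues with $N_i\ge1$ distinct points of $U_i\cap\{x_2=\eta_i\}$, consecutive ones being at least $\eta_i$ apart. We take $N_i$ so large that $H(2^j)\ge1/\eta_{i+1}$ for all indices $j$ of later rounds.

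We obtain $f_0\in C^\infty$ by adding to $f_1$, for each $i$, a smooth function with compact support in $U_i$ and $C^i$ norm at most $2^{-i}$. Such a function can have any sufficiently small values and gradients at the $N_i$ points. We first choose the values so that $f_0$ decreases strictly along these points and stays in $(2\eta_{i+1},\eta_i)$. We then choose $\nabla f_0(x^j)$ at each of them as a positive multiple of $x^j-x^{j+1}$, so small that (\ref{armijo}) holds. For these indices $\ell_j=|x^{j+1}-x^j|\ge\eta_i$.

At $x^j=2\eta_i\mathbf e_2$ the gradient is $\mathbf e_2$, so $D_j=\ell_j=\eta_i$, and $f_0$ decreases by more than $\eta_i$. Thus (\ref{armijo}) holds throughout, and $\ell_jH(2^j)\ge\eta_1$ for all $j$. Theorem \ref{any} yields a run on some $f\in\mathcal F_H$ which accumulates at $0$, where $\nabla f(0)=\mathbf e_2$.
\end{proof}

\begin{example}
Subgradients of order $|z|^2$ are harmless. This covers coercive finite maxima of cubic polynomials. With growth $|z|^2\log|z|$ one accumulation point is critical, but others need not be. With growth $|z|^2\log^2|z|$ the whole sequence may converge to a non-critical point.
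\end{example}

\section{Polynomials}\label{sect_poly}
The functions of section \ref{sect_any} are tailored to one starting point and one initial radius. We now look for failure which is algebraic and stable under changes of the initial data.

\subsection{Degree four}
The gradient of a quartic grows too fast for Theorem \ref{threshold} to apply. Nevertheless its steep cuts are always deep.

\begin{proposition}\label{quartic}
Let $C=\R^n$, and let $f$ be a polynomial of degree at most four with $\{f\le f(x^1)\}$ bounded. Then all accumulation points of an infinite run are critical.
\end{proposition}

\begin{proof}
For $x$ in the level set and $z=x+d$, expand $f(z)-f(x)=\sum_{i=1}^4p_i(d)$ into homogeneous parts. Their coefficients are bounded. The form $p_4$ does not depend on $x$, and $p_4\ge0$ because $f$ is bounded below. By Euler's identity the depth of the cut drawn at $z$ satisfies
\[
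e\ge p_2+2p_3+3p_4=p_4+2(f(z)-f(x))-2p_1-p_2\ge p_4-K(1+|d|^2).
\]
As $e\ge c\|d\|^2$, we get $|d|^2+p_4(d)\le K(1+e)$.

Next we use Glaeser's inequality \cite{glaeser}. For a large constant $M$ and $|d|=1$, Taylor's formula gives
\[
0\le p_4\big(d-\nabla p_4(d)/M\big)\le p_4(d)-|\nabla p_4(d)|^2/(2M).
\]
By homogeneity $|\nabla p_4(d)|^2\le2M|d|^2p_4(d)$ for all $d$. Hence $|\nabla f(z)|\le K(1+|d|^2+p_4(d))\le K(1+e)$. So there is a constant clearance, and Proposition \ref{outer} applies.
\end{proof}

\subsection{Degree six}
A polynomial of degree five is not bounded below, so the next case is degree six. On $\R^3$ we use
\begin{equation}\label{norm}
\|x\|=\max\{|x_1+x_3|,\ |x_1-x_3|,\ |x_1-x_2/2|\},
\end{equation}
which is the maximum norm after a linear change of variables.

\begin{theorem}\label{sextic}
There is a coercive polynomial $f$ of degree six on $\R^3$, a sum of squares, with the following property. For the norm {\rm(\ref{norm})} and all parameters with $\Gamma<1$ there exist $\delta,\bar R>0$ such that the plain version converges to a non-critical point whenever $|x^1|<\delta$ and $R_1^\sharp\ge\bar R$.
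\end{theorem}

\begin{proof}
The leading part of $f$ will be a quartic form in $x_1,x_2$ whose coefficients depend on $x_3$. Each inner loop will have six null steps, and three of the resulting cuts together will block all descent directions.

1) We construct $f$. Let $h(\nu)=(\nu-4)^2+1$, and write $\sigma_i=h(\nu_i)/|h'(\nu_i)|$ for the points
\[
\nu_1=0,\qquad\nu_2=\nu_1+\sigma_1,\qquad\nu_3=\nu_2+\sigma_2,\qquad\nu_4=V:=4\sigma_3 .
\]
One finds $\sigma_1=\frac{17}{8}$, $\sigma_2=\frac{289}{240}$, $\nu_3=\frac{799}{240}$ and $\sigma_3=\frac{83521}{77280}$. Hence
\begin{equation}\label{numbers}
\sigma_1>\sigma_2>\sigma_3,\qquad\nu_1<3\sigma_1,\qquad\nu_2<3\sigma_2,\qquad3\sigma_3<\nu_3<4<V .
\end{equation}
Put $p=\sigma_4/(\sigma_3+\sigma_4)$ and $\mu=2V-p\sigma_3$. Put also
\[
\tau_1=\dots=\tau_4=0,\qquad(\tau_5,\nu_5)=(1,-V),\qquad(\tau_6,\nu_6)=(2,-3V).
\]
We claim that there is a sum $G(\tau,\nu)$ of four squares of polynomials, each of degree at most two in $\tau$ and at most one in $\nu$, such that
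\begin{equation}\label{jets}
\begin{gathered}
G(\tau,\nu)\equiv(1-p\tau)\,h(\nu+\mu\tau)\pmod{\tau^2},\\
(G,G_\tau,G_\nu)(\tau_5,\nu_5)=(5V,28V,16),\\
(G,G_\tau,G_\nu)(\tau_6,\nu_6)=(7V,18V,8).
\end{gathered}
\end{equation}
For the first two polynomials take $(1-p\tau/2)(\nu+\mu\tau-4)$ and $1-p\tau/2$. Add to each a term $\tau^2(a+b\nu)$ which makes it vanish at $(\tau_5,\nu_5)$ and $(\tau_6,\nu_6)$. This is possible since $\nu_5\ne\nu_6$. The other two polynomials, for $i=5,6$, have the form
\[
\tau\big[a_0+a_1(\tau-\tau_i)+a_2(\nu-\nu_i)+a_3(\tau-\tau_i)(\nu-\nu_i)\big].
\]
Choose $a_0,a_1,a_2$ so that the square has the required positive value and the required gradient at $(\tau_i,\nu_i)$. Then choose $a_3$ so that it vanishes at the other of the two points. This proves the claim.

The function $F(\lambda,\tau,\nu)=\lambda^4G(\tau/\lambda,\nu)$ is a sum of squares of polynomials of degree at most three. It is homogeneous of degree four in $(\lambda,\tau)$. With $\beta\in(0,\frac12)$ to be fixed in 2), let
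\[
f(x)=F(x_1,x_2,x_3)+\tfrac12\big[(x_1-1)^2+(x_2+\beta)^2+x_3^2\big].
\]
Then $f$ is coercive and $\nabla f(0)=(-1,\beta,0)$.

2) We describe a limiting inner loop. Write $\zeta=(\lambda,\tau,\nu)$ and $\zeta_i=(1,\tau_i,\nu_i)$. Define $\psi_0(\zeta)=-\lambda+\beta\tau$ and, for $i=1,\dots,6$,
\[
\psi_i(\zeta)=\nabla F(\zeta_i)^\T\zeta-[E_i]_+,\qquad E_i=\nabla F(\zeta_i)^\T\zeta_i-F(\zeta_i).
\]
With $G$ and its derivatives evaluated at $(\tau_i,\nu_i)$ we have
\[
\nabla F(\zeta_i)=(4G-\tau_iG_\tau,\ G_\tau,\ G_\nu),\qquad E_i=3G+\nu_iG_\nu .
\]
By (\ref{numbers}) and (\ref{jets}), $E_1,E_2,E_4>0$ and $E_3,E_5,E_6<0$. On the plane $\lambda=1$ the inequalities $\psi_i\le0$ read
\begin{equation}\label{table}
\begin{array}{ll}
i=1,2:\quad&\nu\ge\nu_{i+1}-\big(2V+p(\sigma_i-\sigma_3)\big)\tau,\\[2pt]
i=3:&\nu\ge V(1-2\tau),\\[2pt]
i=4:&\nu\le V(1-2\tau)+\sigma_4(\tau-1),\\[2pt]
i=5:&\nu\le V(1-2\tau)+V(\tau-2)/4,\\[2pt]
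i=6:&\nu\le V(1-2\tau)-V\tau/4 .
\end{array}
\end{equation}
In particular
\begin{equation}\label{null}
F(\zeta_i)>0\quad\text{and}\quad\psi_i(\zeta_i)>0,\qquad i=1,\dots,6 .
\end{equation}

For $k=5,6$ let
\[
S_k=\{\zeta:\ |\lambda|\le1,\ |\lambda-\tau/2|\le1,\ \psi_i(\zeta)\le0\text{ for }1\le i<k\}.
\]
This set is bounded, because $\psi_3$ and $\psi_4$ bound $\nu$ from both sides. On its face $\lambda=1$ we have $0\le\tau\le4$, and there the inequalities $i=1,2$ are strictly weaker than $i=3$. By (\ref{table}), $\zeta_k$ is the unique point of this face with least $\tau$. As $S_5$ and $S_6$ have finitely many vertices, we can fix $\beta$ so small that $\zeta_k$ is the unique minimizer of $\psi_0$ on $S_k$ for $k=5,6$. Both polytopes have interior points, since $\psi_1,\dots,\psi_5$ are negative at $(1,3,-5V+\epsilon)$ for small $\epsilon>0$.

The functions $\psi_3,\psi_5,\psi_6$ are linear. They are positive multiples of
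\[
V\lambda-2V\tau-\nu,\qquad-\tfrac12V\lambda+\tfrac74V\tau+\nu,\qquad-V\lambda+\tfrac94V\tau+\nu .
\]
If all three are non-positive, adding the first to each of the others gives $2\lambda\le\tau\le0$. If also $\psi_0\le0$, then $\beta<\frac12$ forces $\lambda=\tau=0$, and then $\nu=0$. Hence for some $\kappa>0$
\begin{equation}\label{block}
\max\{\psi_0,\psi_3,\psi_5,\psi_6\}(\zeta)\ge\kappa|\zeta|\qquad\text{for all }\zeta .
\end{equation}

3) Consider the true inner loop at $x$ with initial radius $R$. All limits are taken as $x\to0$ and $R\to\infty$, with any choice among the solutions of the tangent programs. Substitute $y=x+(R\lambda,R\tau,\nu)$. The trust region becomes
\[
|\lambda|+|\nu|/R\le1,\qquad|\lambda-\tau/2|\le1,
\]
and the polynomial $R^{-4}(f(y)-f(x))$ in $\zeta$ converges coefficientwise to $F$. The exactness plane is $f(x)+R\widetilde\psi_0(\zeta)$, where $\widetilde\psi_0\to\psi_0$.

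Let $\zeta^k$ be the $k$th trial point in these coordinates. We prove by induction that $\zeta^k\to\zeta_k$ for $k\le6$. Once this is known for an index $i$, formula (\ref{cut}) and $cR^2/R^4\to0$ show that the $i$th cut is $f(x)+R^4\widetilde\psi_i(\zeta)$ with $\widetilde\psi_i\to\psi_i$. By (\ref{null}) eventually $\rho_i<0$ and $\widetilde\rho_i<0$. So the step is null and the radius remains $R$.

The $k$th tangent program thus minimizes $\max\{\widetilde\psi_0,R^3\widetilde\psi_1,\dots,R^3\widetilde\psi_{k-1}\}$ over the trust region. Comparing $\zeta^k$ with $0$, and with another point $\zeta'$, gives two facts.
\begin{itemize}
\item[(A)] $\widetilde\psi_i(\zeta^k)\le0$ for $0\le i<k$.
\item[(B)] If $\zeta'$ lies in the trust region and tends to a point where $\psi_1,\dots,\psi_{k-1}$ are negative, then eventually $\widetilde\psi_0(\zeta^k)\le\widetilde\psi_0(\zeta')$.
\end{itemize}

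For $k\le4$ we use the identity
\begin{equation}\label{vertex}
\widetilde\psi_0(\zeta)-\widetilde\psi_0(\zeta_1)=b_1\Big(1-\lambda-\frac\nu R\Big)+b_2\Big(1-\lambda+\frac\nu R\Big)+b_3\Big(1-\lambda+\frac\tau2\Big),
\end{equation}
where the $b_i$ are determined by $\nabla f(x)=(-b_1-b_2-b_3,\ b_3/2,\ b_2-b_1)$. Thus $b_1,b_2\to\frac12-\beta>0$ and $b_3\to2\beta>0$. The three brackets are non-negative on the trust region and vanish together only at $\zeta_1$. Hence $\zeta^1=\zeta_1$.

For $k=2,3,4$ fix $\nu'>\nu_k$. By (\ref{table}), fact (B) applies to $\zeta'=(1-\nu'/R,-2\nu'/R,\nu')$. So the value of (\ref{vertex}) at $\zeta^k=(\lambda,\tau,\nu)$ is at most $2b_2\nu'/R$. All three brackets are then $O(1/R)$, so $(\lambda,\tau)\to(1,0)$ and $\nu$ is bounded. The second bracket is at least $2\nu/R$, so $\nu\le\nu'$. On the other hand, (A) with $i=k-1$ gives $\liminf\nu\ge\nu_k$. As $\nu'>\nu_k$ was arbitrary, $\zeta^k\to\zeta_k$.

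For $k=5,6$, fact (A) shows that $\zeta^k$ is bounded and that its limit points lie in $S_k$. Fact (B), applied to the interior points of $S_k$, shows that these limit points minimize $\psi_0$ on $S_k$. So $\zeta^k\to\zeta_k$, and the induction is complete.

4) Now consider the seventh trial point. Since $E_3,E_5,E_6<0$, the corresponding cuts eventually have depth $c\|y^i-x\|^2\le cR^2$. So the constant terms of $\widetilde\psi_3,\widetilde\psi_5,\widetilde\psi_6$ are at most $cR^{-2}$ in absolute value. Their linear parts, together with $\widetilde\psi_0$, eventually satisfy (\ref{block}) with $\kappa/2$. By (A), $|\zeta^7|\le2c\kappa^{-1}R^{-2}$, and therefore
\begin{equation}\label{short}
|y^7-x|\le K_0/R,\qquad K_0=2c/\kappa .
\end{equation}

All six cuts have depth at least $cR^2/4$, and their slopes in the direction $\mathbf e_1$ are $O(R^3)$. So for a small fixed $a>0$ the working model agrees with the exactness plane at $x+(a/R)\mathbf e_1$. This gives $\Delta_7\ge a/(2R)$. By (\ref{short}) and Taylor's formula, $f(y^7)$ exceeds the exactness plane, and hence $\phi_7(y^7)$, by at most $O(R^{-2})$. Thus $\rho_7\ge1-O(1/R)$, which is eventually at least $\Gamma$.

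5) We have found $\delta,\bar R>0$ such that every inner loop with $|x|\le2\delta$ and $R\ge\bar R$ ends with a step of length at most $K_0/R$ and doubles the radius. We may assume that $\nabla f(x)\ne0$ for $|x|\le2\delta$, and that $\bar R\ge2K_0/\delta$. If $|x^1|<\delta$ and $R_1^\sharp\ge\bar R$, induction gives $R_j^\sharp=2^{j-1}R_1^\sharp$ and $\sum_j|x^{j+1}-x^j|\le\delta$. So the iterates converge to a non-critical point. The degree of $f$ is even and at most six, and by Proposition \ref{quartic} it equals six.
\end{proof}

\begin{remark}
Replacing $f$ by $A^{-2}f(A\,\cdot)$ divides all iterates and radii by $A$ and leaves $c$ unchanged. Hence for every prescribed initial radius, however small, there is a sextic on which the plain version with $\Gamma<1$ and the norm (\ref{norm}) fails from an open set of starting points.
\end{remark}

\section{Complexity}\label{sect_compl}
By Corollary \ref{cap} a cap eliminates the preceding examples. We now show that blocking also occurs at small radii, where a cap has no effect.

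\subsection{The exact order}
Fix $0<\alpha<1$ and $L>0$. We call $f$ \emph{uniformly lower $C^{1,\alpha}$} with constant $L$, compare \cite{DM}, if
\begin{equation}\label{holder}
t_{z,g}(y)\le f(y)+L\|y-z\|^{1+\alpha}\qquad\text{for all }y,z\in C,\ g\in\partial f(z).
\end{equation}
This holds if $\nabla f$ is $\alpha$-H\"older with constant $L$, gradients being measured in the dual norm $\|\cdot\|_*$. It also holds for finite maxima of such functions. Put
\[
r_\epsilon=\Big(\frac{\epsilon}{4L}\Big)^{1/\alpha},
\]
and call $x\in C$ \emph{$\epsilon$-critical} if $f\ge f(x)-\epsilon r_\epsilon$ on $C\cap B(x,r_\epsilon)$. In the H\"older-smooth case with $C=\R^n$ this is the usual notion up to constants. By Taylor's formula it follows from $\|\nabla f(x)\|_*\le\frac34\epsilon$, and it implies $\|\nabla f(x)\|_*\le\frac54\epsilon$.

\begin{theorem}\label{complexity}
Fix $\alpha\in(0,1)$, $L>0$, $W>0$, the parameters and $R_1^\sharp$. For all sufficiently small $\epsilon>0$ the following holds, with or without a cap.
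\begin{itemize}
\item[(i)] If $f$ satisfies {\rm(\ref{holder})} and $f(x^1)-\inf_Cf\le W$, then any run makes at most
\[
\frac{8W}{\gamma\theta c}\Big(\frac{4L}{\epsilon}\Big)^{2/\alpha}
\]
serious steps before it meets an $\epsilon$-critical iterate.
\item[(ii)] There are $x^1\in\R$ and a coercive $f\in C^\infty(\R)$, with $f'$ $\alpha$-H\"older of constant $L$ and $f(x^1)-\min f\le W$, on which the plain version with $\|\cdot\|=|\cdot|$ makes at least
\[
\frac{\kappa W}{c}\Big(\frac{L}{\epsilon}\Big)^{2/\alpha}
\]
serious steps before it evaluates $f$ at any point with $|f'|<2\epsilon$. Here $\kappa>0$ depends only on $\alpha$, $\gamma$ and $\Gamma$.
\end{itemize}
\end{theorem}

The two bounds agree in their dependence on $\epsilon$, $L$, $W$ and $c$.

\begin{proof}[Proof of {\rm(i)}]
1) Write $r=r_\epsilon$ and $\sigma_0=cr/\epsilon$. Since $\alpha<1$, we have $r/\epsilon\to0$. So we may assume
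\[
\sigma_0\le\tfrac12,\qquad qr\le\epsilon,\qquad\sigma_0r\le R_1^\sharp,\qquad\Theta^2(\sigma_0^\alpha+4\sigma_0^2)\le\theta(\widetilde\gamma-\gamma).
\]
Suppose the serious iterate $x$ is not $\epsilon$-critical. Pick $\hat y\in C\cap B(x,r)$ with $f(\hat y)<f(x)-\epsilon r$. A cut $m$ drawn at distance $br$ from $x$ has depth $e\ge cb^2r^2$, and it does not exceed the tangent. By (\ref{holder}) and $(1+b)^{1+\alpha}\le2+2b^2$,
\[
m(\hat y)-f(x)\le-\epsilon r+\frac{\epsilon r}{4}(2+2b^2)\le-\frac{\epsilon r}{2}+\frac{e}{2\sigma_0}.
\]
Let $\sigma=\min\{R_k/r,\sigma_0\}$ and $y=x+\sigma(\hat y-x)$. Then
\[
m(y)-f(x)\le-(1-\sigma)e-\frac{\sigma\epsilon r}{2}+\frac e2\le-\frac{\sigma\epsilon r}{2}.
\]
The second-order term at $y$ is at most $q\sigma^2r^2/2\le\sigma\epsilon r/4$. Hence
\[
\Delta_k\ge\frac\epsilon4\min\{R_k,\sigma_0r\}.
\]

2) At a null step with $R_k\le\sigma_0r$, inequality (\ref{holder}) gives
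\[
s_k\le L(\Theta R_k)^{1+\alpha}+c(\Theta R_k)^2\le\Theta^2(\sigma_0^\alpha+4\sigma_0^2)\,\frac{\epsilon R_k}{4}.
\]
By (\ref{secondary}) the radius is not reduced. So all radii are at least $\sigma_0r/2$ until an $\epsilon$-critical iterate occurs. Up to then each serious step lowers $f$ by at least $\gamma\theta\epsilon\sigma_0r/8=\gamma\theta cr^2/8$.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
1) We define a profile $h\in C^\infty(\R)$. For $|u|\le2$ put
\begin{gather*}
h(u)=-u,\qquad h(5+u)=10\exp(u/5)-5-u,\qquad h(10+u)=1-10\gamma-2u,\\
h(-10+u)=10\gamma-u,\qquad h(-5-10i+u)=10\gamma+5+u\quad(i=0,1,2,\dots).
\end{gather*}
These intervals are disjoint. Interpolate smoothly between them so that $h$ is $10$-periodic on $(-\infty,-13]$ and
\[
h(y+21)=h(y)-(1+20\gamma+10\Gamma)\qquad\text{for }y\ge-2 .
\]
Then $|h'|,|h''|\le K_0$, where $K_0$ depends only on $\gamma$ and $\Gamma$. We run the plain version on $h$ with a small downshift constant $\bar c$, starting at $-5$ with radius $10\cdot2^N$, where $N\ge0$ is an integer.

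2) The first trial points are $-5-10\cdot2^i$ for $i=N,\dots,0$. At each of them $\rho=0$, and the cut is parallel to the exactness plane and below it. So $\widetilde\rho=1$ and the radius is halved. At radius $5$ the trial point $-10$ is accepted with $\rho=1$, and the radius becomes $10$. The next trial point is $0$. It is accepted with $\rho=\gamma$, and the radius remains $10$.

3) Suppose the serious iterate is $u\in[0,1)$ and the radius is $10$. The first trial point is $10+u$, with $\rho=\gamma-(1-u)/10<\gamma$. Its cut has slope $-2$, so it lies below the exactness plane to the right of $u$. Hence $\widetilde\rho=1$ and the radius becomes $5$.

The second trial point is $5+u$. It is rejected, because $h(5+u)>h(u)$. The tangent there has slope $g=2\exp(u/5)-1\ge1$ and passes exactly through $(u,h(u))$. The cut therefore has depth $25\bar c$. For small $\bar c$ it exceeds $h(u)$ at $5+u$, so the radius is kept.

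The third trial point is $u+25\bar c/(1+g)$, a step of length between $10\bar c$ and $13\bar c$. It is accepted with $\rho=1$, and the radius returns to $10$.

4) This repeats until the iterate is $1+u'$ with $0\le u'<13\bar c$. Then $11+u'$ is accepted with $\rho=\gamma+u'/10$. From there $21+u'$ is accepted with $\rho=(\gamma+\Gamma)/2-u'/20$. For small $\bar c$ both ratios lie in $[\gamma,\Gamma)$, so the radius stays $10$. We are back in situation 3), one period further on.

Each period thus takes at least $1/(26\bar c)$ serious steps. At every point evaluated, $|h'|\ge1$. The radius never exceeds its initial value, so a cap is never active.

5) Finally we rescale. Put $A=(16K_0)^{1/\alpha}$. For small $\epsilon$ we can choose $N\ge0$ so that $r=2^{-N}R_1^\sharp/10$ lies in $[Ar_\epsilon,2Ar_\epsilon)$. Given an integer $M\ge1$, alter $h$ to the right of $21M+2$ and to the left of $-10\cdot2^N-8$ so that it becomes coercive. This can be done with the same bound $K_0$ and with $h(-5)-\min h\le K_1M$, where $K_1$ depends only on $\gamma$ and $\Gamma$. Let
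\[
f(x)=2\epsilon r\,h(x/r),\qquad x^1=-5r,\qquad M=\lfloor W/(2\epsilon rK_1)\rfloor .
\]
Then $f(x^1)-\min f\le W$, and
\[
|f'(x)-f'(y)|\le2\epsilon K_0\min\{2,|x-y|/r\}\le4\epsilon K_0r^{-\alpha}|x-y|^\alpha\le L|x-y|^\alpha .
\]
The run on $f$ with constant $c$ is the rescaled run on $h$ with $\bar c=cr/(2\epsilon)$, and $\bar c\to0$ as $\epsilon\to0$. During the first $M$ periods $|f'|\ge2\epsilon$ at all points evaluated. For small $\epsilon$ the number of serious steps in these periods is at least
\[
\frac{M}{26\bar c}\ge\frac{W}{52K_1cr^2}\ge\frac{W}{208K_1A^2c\,r_\epsilon^2}.\qedhere
\]
\end{proof}

\subsection{Other oracles}
\begin{remark}
For differentiable $f$, the standard oracle of \cite{noll} returns the exactness plane at every null step. The plain version then becomes the classical trust-region method with linear models. Let $\nabla f$ be $\alpha$-H\"older with constant $L$. As long as $\|\nabla f(x^j)\|_*\ge\epsilon$, we have $\rho_k\ge1-LR_k^\alpha/\epsilon$. So for small $\epsilon$ the radius stays above $\frac12((1-\gamma)\epsilon/L)^{1/\alpha}$, and each serious step gains at least $\gamma\epsilon$ times this amount. Null steps halve the radius, so they outnumber the serious steps by at most $O(\log(1/\epsilon))$. The total is $O(\epsilon^{-(1+\alpha)/\alpha})$ evaluations, the order obtained for regularization methods in \cite{CGT17}. By Theorem \ref{complexity}, downshifted tangents increase the worst case by a factor of order at least $\epsilon^{-(1-\alpha)/\alpha}$.
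\end{remark}

\begin{remark}
In the proof of (ii) the blocking tangents have linearization error zero, and of the other cuts we used only that their depth is positive. The lower bound therefore persists if the depth in (\ref{cut}) is replaced by the locality measure $\max\{|f(x)-t_{z,g}(x)|,\,c\|z-x\|^2\}$ of \cite{kiwiel}. Moreover, all examples in this paper are smooth. They are unaffected by a special choice of subgradient, or by adding the standard cutting plane, which are the refinements of the downshift oracle proposed in \cite[Section 3.3]{noll}.
\end{remark}

\end{document}
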